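# A Short Proof of a Hybrid Projection Convergence Theorem in 2-Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saewan, Kumam and Wattanawitoon proposed a hybrid projection method in 2-uniformly convex and uniformly smooth Banach spaces. It seeks a common fixed point of two closed relatively quasi-nonexpansive mappings that also solves a monotone equilibrium problem and a variational inequality, whose operator is inverse-strongly monotone and satisfies the Iiduka–Takahashi norm condition. We prove their convergence theorem in three short steps and prove all the lemmas needed, including solvability of the equilibrium subproblem. The printed statement lacks one hypothesis, which we supply: the resolvent parameters must not tend to zero. No weaker condition on these parameters suffices in this class of spaces, since every positive null sequence admits a two-dimensional counterexample.

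## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. We assume that $E$ is *uniformly smooth*, meaning that $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x,y$. We also assume that $E$ is *2-uniformly convex*, meaning that $1-\|(x+y)/2\|\ge k\|x-y\|^2$ for some $k>0$ and all unit vectors $x,y$.

The *duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{1.1}$$
The *generalized projection* $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on a set $D$, when there is exactly one.

Let $T:C\to E$ have fixed point set $F(T)$. It is *relatively quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

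For $\alpha>0$, a mapping $A:C\to E^*$ is *$\alpha$-inverse-strongly monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C. \tag{1.2}$$
Such a mapping is $1/\alpha$-Lipschitz. The variational inequality for $A$ and the equilibrium problem for $f:C\times C\to\mathbb R$ have the solution sets
$$\begin{aligned}
\mathrm{VI}(A,C)&=\{u\in C:\langle y-u,Au\rangle\ge0,\ \forall y\in C\},\\
\mathrm{EP}(f)&=\{u\in C:f(u,y)\ge0,\ \forall y\in C\}.
\end{aligned}$$

In 2008, Iiduka and Takahashi [2] proved weak convergence results for $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ under the condition
$$\|Ay\|\le\|Ay-Au\|,\qquad\forall y\in C,\ u\in\mathrm{VI}(A,C). \tag{1.3}$$
In the same year, Takahashi, Takeuchi and Kubota [3] obtained strong convergence to fixed points in Hilbert spaces by projecting one point onto a decreasing sequence of sets. Takahashi and Zembayashi [4] applied this shrinking projection method to equilibrium problems in Banach spaces, and Cholamjiak [5] combined it with the step of [2].

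In 2010, Saewan, Kumam and Wattanawitoon [6] considered the following scheme, started from $C_1=C$ and $x_1=\Pi_Cx_0$:
$$\begin{gathered}
w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTw_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSz_n),\\
u_n\in C,\qquad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0,\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{gathered}\tag{1.4}$$
Their Theorem 3.1 asserts that $x_n\to\Pi_\Omega x_0$, where $\Omega=F(T)\cap F(S)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C)$. Three points in its printed form need attention.

1. It requires only $r_n\in(0,2\alpha)$, and in that generality it is false. We prove it for every positive sequence with $r_n\not\to0$. Proposition 3.4 gives a counterexample for every other positive sequence.
2. The mapping $S$ is defined on $C$, but $z_n$ can lie outside $C$. For example, in two-dimensional $\ell_{3/2}$ the point $J^{-1}(\frac12Je_1+\frac12Je_2)=2^{-4/3}(1,1)$ is off the segment $[e_1,e_2]$. We read $Sz_n$ as $S\Pi_Cz_n$. This changes nothing whenever the original scheme is defined.
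3. Definition (1.9) of [6] has $\|x-y\|^2$ in place of $\|Ax-Ay\|^2$. This is a misprint: the proof in [6] uses the standard definition (1.2), and so do we.

The proof in [6] has nine steps and more than sixty numbered formulas, and it follows a list of eleven quoted results. We know of no other proof for this exact scheme. The closest work in method is that of Kimura and Takahashi [7] on a fixed point scheme. They obtain the limit from a theorem on Mosco convergence and then insert it into the inequalities defining $C_{n+1}$. More recent treatments of related combined schemes [8, 9] use quoted resolvent theory and a uniform convexity inequality in the dual space.

We take from [7] the idea of testing with the limit. For (1.4), this test and a single chain of inequalities force all the auxiliary sequences to converge to the same point. Moreover, (1.3) reduces the variational inequality to the equation $Au=0$. As a result, the proof needs no maximal monotone operators, Mosco convergence, dual convexity modulus, Kamimura–Takahashi lemma or uniform continuity of $J$. It also needs no preliminary proof that the four solution sets are closed and convex.

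The individual devices are known. The estimate for $w_n$ comes from [2], and it appears for zeros of $A$ in [8]. The Cauchy argument is the usual one, found in [6, 10]. Our contribution is the short, self-contained proof assembled from them, together with the exact condition on $\{r_n\}$.

## 2. Preliminaries

We use the following textbook facts [11]: $E$ is reflexive, $J$ is a norm-continuous bijection onto $E^*$, and $2J$ is the derivative of $\|\cdot\|^2$. In particular, $\phi$ is continuous.

In [6], the *2-uniform convexity constant* $1/c$, with $0<c\le1$, is defined as the best constant in
$$\|x-y\|\le L\|Jx-Jy\|,\qquad L:=2/c^2. \tag{2.1}$$
Any $c$ satisfying (2.1) will serve below.

*Remark 2.1.* The constant is also commonly defined through the inequality $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c^2\|y\|^2$, whose validity for some $c>0$ is equivalent to 2-uniform convexity [12]. This gives (2.1) with the same $c$. Indeed, for $m=(x+y)/2$,
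$$\phi(x,y)=2\phi(m,y)+\|x\|^2+\|y\|^2-2\|m\|^2\ge\tfrac{c^2}2\|x-y\|^2,$$
so $2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x)\ge c^2\|x-y\|^2$.

Expanding (1.1) gives the three-point identity
$$\phi(q,x)=\phi(q,u)+\phi(u,x)+2\langle q-u,Ju-Jx\rangle. \tag{2.2}$$

**Lemma 2.2** (cf. [1, 2]). *Let $q,x\in E$ and $\xi\in E^*$. Then:*

(i) $\phi(q,J^{-1}(Jx-\xi))\le\phi(q,x)-2\langle x-q,\xi\rangle+2L\|\xi\|^2$;

(ii) $\|x-q\|^2\le2L\,\phi(q,x)$;

(iii) *if $D$ is closed and convex and $q\in D$, then $\Pi_Dx$ exists and* $\phi(q,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(q,x)$.

*Proof.* For $u=J^{-1}(Jx-\xi)$, (2.2) gives $\phi(q,u)\le\phi(q,x)+2\langle q-u,\xi\rangle$, and (2.1) gives $\|x-u\|\le L\|\xi\|$. This proves (i). For (ii), take $\xi=J(x-q)/(2L)$ in (i) and use $\phi\ge0$.

By reflexivity, the continuous, convex, coercive function $\phi(\cdot,x)$ has a minimizer $u$ on $D$. Its derivative at $u$ in the direction $q-u$ is the last term of (2.2), which is therefore nonnegative. This gives the inequality in (iii), and by (ii) that inequality makes the minimizer unique. □

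The bifunction $f$ is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** (Minty's argument [13, 14]). *Assume* (A1)–(A4). *Let $h:E\to\mathbb R$ be differentiable, and let $u\in C$ satisfy $f(y,u)\le h(y)-h(u)$ for all $y\in C$. Then $f(u,y)+\langle y-u,h'(u)\rangle\ge0$ for all $y\in C$.*

*Proof.* For $0<t<1$ and $v=u+t(y-u)$, convexity and the hypothesis give
$$0=f(v,v)\le tf(v,y)+(1-t)(h(v)-h(u)).$$
Divide by $t$ and let $t\downarrow0$, using (A3). □

The next lemma serves only to define $u_n$. The statement is known [4, 14]. The proof below uses the function introduced for symmetric games by Brown and von Neumann [15].

**Lemma 2.4.** *Assume* (A1)–(A4). *For $x\in E$ and $r>0$, exactly one $u\in C$ satisfies $f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.*

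*Proof.* Put $h=\phi(\cdot,x)/(2r)$ and $g(y,u)=f(y,u)+h(u)-h(y)$. By Lemma 2.3, any point common to the sets $K_y=\{u\in C:g(y,u)\le0\}$, $y\in C$, is a solution. Each $K_y$ is closed and convex. It is bounded because $h$ grows quadratically and $f(y,\cdot)$ has a continuous affine minorant. By weak compactness, it suffices to find a point in each finite intersection $K_{v_1}\cap\dots\cap K_{v_m}$.

By (A2), the matrix $M=(g(v_i,v_j))$ satisfies $s\cdot Ms\le0$ for all $s\ge0$ in $\mathbb R^m$. Let $t$ minimize $|(Mt)^+|^2$ over probability vectors, where $|\cdot|$ is the Euclidean norm, and put $s=(Mt)^+$. If $s\ne0$, the derivative at $t$ toward $\bar s=s/\sum_is_i$ is
$$2s\cdot M(\bar s-t)\le-2|s|^2<0,$$
which is impossible. So $Mt\le0$, and $u=\sum_jt_jv_j$ satisfies $g(v_i,u)\le(Mt)_i\le0$ for every $i$.

If $u,u'$ are solutions, test each at the other and add. By (A2), $\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0$, so $u=u'$. □

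## 3. Main Results

**Theorem 3.1.** *Let $E$ be 2-uniformly convex and uniformly smooth, with $c$ as in* (2.1), *and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy* (A1)–(A4), *let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone and satisfy* (1.3), *and let $T,S:C\to E$ be closed and relatively quasi-nonexpansive. Suppose that*
$$\Omega=F(T)\cap F(S)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C)\ne\emptyset$$
*and that, for some $\delta_1,\delta_2\in(0,1)$ and $0<a<b<c^2\alpha/2$,*
$$\alpha_n\in[0,1-\delta_1],\quad\beta_n\in[0,1-\delta_2],\quad\lambda_n\in[a,b],\quad r_n>0,\quad r_n\not\to0.$$
*Then for every $x_0\in E$ the scheme* (1.4), *with $Sz_n$ read as $S\Pi_Cz_n$, is well defined, and $x_n\to\Pi_\Omega x_0$ in norm.*

*Proof.* Taking $y=u$ in (1.3) shows that $\mathrm{VI}(A,C)=\{u\in C:Au=0\}$. Put $\kappa=2a(\alpha-Lb)>0$.

*Step 1. Each $C_n$ is closed and convex and contains $\Omega$.*

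This holds for $n=1$. If it holds for $n$, then $x_n,w_n,z_n,y_n,u_n$ exist by Lemmas 2.2(iii) and 2.4. The term $\|z\|^2$ cancels from both inequalities defining $C_{n+1}$. They are thus affine in $z$, and $C_{n+1}$ is closed and convex.

For every zero $q$ of $A$, Lemma 2.2(iii), (i) and (1.2) give
$$\begin{aligned}
\phi(q,w_n)&\le\phi(q,x_n)-2\lambda_n\langle x_n-q,Ax_n\rangle+2L\lambda_n^2\|Ax_n\|^2\\
&\le\phi(q,x_n)-\kappa\|Ax_n\|^2.
\end{aligned}\tag{3.1}$$
By (A2) and the definition of $u_n$,
$$r_nf(y,u_n)\le\langle y-u_n,Ju_n-Jy_n\rangle,\qquad\forall y\in C. \tag{3.2}$$
Hence, for $q\in\Omega$,
$$\begin{aligned}
\phi(q,u_n)+\phi(u_n,y_n)&\le\phi(q,y_n)\\
&\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,z_n)\\
&\le\phi(q,x_n)-\delta_1\delta_2\kappa\|Ax_n\|^2.
\end{aligned}\tag{3.3}$$
The first inequality follows from (2.2) and (3.2), since $f(q,u_n)\ge0$. The other two follow from convexity of $\xi\mapsto\phi(q,J^{-1}\xi)=\|q\|^2-2\langle q,\xi\rangle+\|\xi\|^2$. For the second, use $\phi(q,S\Pi_Cz_n)\le\phi(q,\Pi_Cz_n)\le\phi(q,z_n)$. For the third, use $\phi(q,Tw_n)\le\phi(q,w_n)$ and (3.1). By (3.3), $q\in C_{n+1}$.

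*Step 2. The sequence $\{x_n\}$ converges to a point $p\in\bigcap_nC_n$.*

By Lemma 2.2(iii),
$$\phi(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0),\qquad\forall z\in C_n. \tag{3.4}$$
Taking $z\in\Omega$ shows that $\phi(x_n,x_0)$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, and then that $\phi(x_m,x_n)\to0$ as $m\ge n\to\infty$. By Lemma 2.2(ii), $\{x_n\}$ is Cauchy. Its limit $p$ lies in each of the nested closed sets $C_n$.

*Step 3. The limit is $\Pi_\Omega x_0$.*

Since $p\in C_{n+1}$ and $\alpha_n<1$,
$$\phi(p,u_n)\le\phi(p,x_n)\to0,\qquad\phi(p,\Pi_Cz_n)\le\phi(p,z_n)\le\phi(p,x_n)\to0.$$
So $u_n$, $z_n$ and $\Pi_Cz_n$ tend to $p$. For a fixed $q\in\Omega$ we then have $\phi(q,x_n)-\phi(q,u_n)\to0$, and (3.3) forces $\phi(u_n,y_n)\to0$ and $Ax_n\to0$. Thus $y_n\to p$ and $Ap=0$. Now (3.1) applies with $q=p$ and gives $w_n\to p$.

By (2.1), the definitions of $z_n$ and $y_n$, and continuity of $J$,
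$$\delta_2\|Tw_n-x_n\|\le L\|Jz_n-Jx_n\|\to0,\qquad\delta_1\|S\Pi_Cz_n-x_n\|\le L\|Jy_n-Jx_n\|\to0.$$
As $T$ and $S$ are closed, $Tp=Sp=p$.

The right side of (3.2) tends to $0$. Along a subsequence on which $r_n$ is bounded away from $0$, lower semicontinuity gives $f(y,p)\le0$ for every $y\in C$. Lemma 2.3 with $h=0$ yields $p\in\mathrm{EP}(f)$. Hence $p\in\Omega$.

Finally, letting $n\to\infty$ in (3.4) gives $\phi(q,p)+\phi(p,x_0)\le\phi(q,x_0)$ for all $q\in\Omega$. So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$. □

The choices $S=T$ and $A=0$ give the two corollaries of [6], with the corrected condition on $r_n$.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1 with $S=T$, the sequence $\{x_n\}$ converges in norm to $\Pi_{F(T)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C)}x_0$.*

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 with $A=0$, so that $w_n=x_n$, the sequence $\{x_n\}$ converges in norm to $\Pi_{F(T)\cap F(S)\cap\mathrm{EP}(f)}x_0$.*

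The next result is not part of the convergence proof. It shows that Theorem 3.1 covers every sequence $\{r_n\}$ for which the assertion of [6] holds throughout its class of spaces.

**Proposition 3.4.** *Let $r_n>0$ and $r_n\to0$. There are a norm on $\mathbb R^2$, depending on $\{r_n\}$, and data $C,f,x_0$, with $A=0$ and $T=S=I$, that satisfy all the other hypotheses of Theorem 3.1 but for which $x_n\not\to\Pi_\Omega x_0$.*

*Proof.* Choose $\gamma>0$ with $\gamma r_n\le1/2$ for all $n$. Put $\rho_n=\sup_{k\ge n}\gamma r_k$, $\varepsilon_1=1$ and $\varepsilon_{n+1}=\varepsilon_n^2/4$. Define
$$N(s,t)=\sqrt{s^2+t^2}+2\sum_{k\ge1}(\rho_k-\rho_{k+1})\sqrt{\varepsilon_k^2s^2+t^2},\qquad\|(s,t)\|^2=s^2+t^2+N(s,t)^2.$$
Away from the origin the series of gradients converges uniformly. So $\|\cdot\|$ is $C^1$ there, and it is uniformly smooth by compactness. The parallelogram law for $s^2+t^2$, convexity of $N^2$ and equivalence of norms give the defining inequality of Remark 2.1. Hence the norm is 2-uniformly convex.

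Let $C=\{1\}\times[-1,1]$, identify $(1,t)$ with $t$, and put $h(t)=\frac12\|(1,t)\|^2$. Since $h(t)-t^2/2$ is convex, on $C$ we have
$$\phi(s,t)=2\big(h(s)-h(t)-h'(t)(s-t)\big)\ge(s-t)^2.$$
Also $h'(0)=0$, and for $t\ge\varepsilon_n$,
$$h'(t)\ge\partial_tN(1,t)\ge\sum_{k\ge n}(\rho_k-\rho_{k+1})=\rho_n\ge\gamma r_n. \tag{3.5}$$

Take $f(s,t)=\gamma(t-s)$ and $x_0=1$, with any admissible $\alpha_n,\beta_n,\lambda_n$. Then $\Omega=\{-1\}$ and $w_n=z_n=y_n=x_n$. We show by induction that $C_n=[-1,x_n]$ and $x_n\ge\varepsilon_n$. This is clear for $n=1$.

If it holds for $n$, then by (3.5) the equation $h'(u)=h'(x_n)-\gamma r_n$ has a root in $[0,x_n)$. This root solves the equilibrium subproblem, so it is $u_n$. The affine function $\phi(\cdot,u_n)-\phi(\cdot,x_n)$ is negative at $u_n$ and positive at $x_n$. Let $v\in(u_n,x_n)$ be its zero. Then $C_{n+1}=[-1,v]$, and $x_{n+1}=v$ because $\phi(\cdot,1)$ decreases on $C$. Moreover,
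$$(x_n-v)^2\le\phi(v,x_n)=\phi(v,u_n)\le2(v-u_n)\big(h'(v)-h'(u_n)\big)\le2\gamma r_nv\le v.$$
Thus $x_n\le v+\sqrt v\le2\sqrt v$, and $v\ge\varepsilon_{n+1}$. This completes the induction. Every $x_n$ is positive, so $x_n\not\to-1$. □

## 4. Application

The two applications considered in [6] follow directly.

### 4.1. Complementarity Problem

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1, with $C$ a closed convex cone, and let*
$$Q=\{u\in C:\langle u,Au\rangle=0\ \text{and}\ \langle y,Au\rangle\ge0,\ \forall y\in C\}.$$
*Then $x_n\to\Pi_{F(T)\cap F(S)\cap\mathrm{EP}(f)\cap Q}\,x_0$.*

*Proof.* Clearly $Q\subset\mathrm{VI}(A,C)$. Testing the variational inequality at $y=0$ and $y=2u$ gives the reverse inclusion. Apply Theorem 3.1. □

### 4.2. Zeros of a Maximal Monotone Operator

Let $B\subset E\times E^*$ be maximal monotone and let $r>0$. Since $E$ is reflexive, smooth and strictly convex, $J+rB$ has range $E^*$ and a single-valued inverse (Rockafellar [16]). Put $J_r=(J+rB)^{-1}J$.

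**Theorem 4.2.** *Let $E,C,f,A,S$ and the parameters be as in Theorem 3.1, and suppose that $\Omega=B^{-1}0\cap F(S)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C)\ne\emptyset$. Then the scheme of Theorem 3.1 with $T=J_r|_C$ satisfies $x_n\to\Pi_\Omega x_0$.*

*Proof.* The equation $u=Tx$ means that $(Jx-Ju)/r\in Bu$. Hence $F(T)=C\cap B^{-1}0$, and $T$ is closed because $J$ is continuous and $B$ has closed graph. For $q\in F(T)$, monotonicity gives $\langle q-Tx,JTx-Jx\rangle\ge0$, so $\phi(q,Tx)\le\phi(q,x)$ by (2.2). Apply Theorem 3.1. □

## References

[1] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, 1996.

[2] H. Iiduka and W. Takahashi, "Weak convergence of a projection algorithm for variational inequalities in a Banach space," *J. Math. Anal. Appl.*, vol. 339, pp. 668–679, 2008.

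[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 341, pp. 276–286, 2008.

[4] W. Takahashi and K. Zembayashi, "Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings," *Fixed Point Theory Appl.*, Article ID 528476, 2008.

[5] P. Cholamjiak, "A hybrid iterative scheme for equilibrium problems, variational inequality problems, and fixed point problems in Banach spaces," *Fixed Point Theory Appl.*, Article ID 719360, 2009.

[6] S. Saewan, P. Kumam, and K. Wattanawitoon, "Convergence theorem based on a new hybrid projection method for finding a common solution of generalized equilibrium and variational inequality problems in Banach spaces," *Abstr. Appl. Anal.*, Article ID 734126, 2010.

[7] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *J. Math. Anal. Appl.*, vol. 360, pp. 356–363, 2009.

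[8] O. I. Agha Ibiam, L. O. Madu, E. U. Ofoedu, C. E. Onyi, and H. Zegeye, "Hybrid algorithm for nonlinear equilibrium, variational inequality and fixed point problems," arXiv:2012.00087, 2020.

[9] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

[10] Y. Su, D. Wang, and M. Shang, "Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings," *Fixed Point Theory Appl.*, Article ID 284613, 2008.

[11] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, 1990.

[12] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

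[14] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *Math. Student*, vol. 63, pp. 123–145, 1994.

[15] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games I*, pp. 73–79, Princeton University Press, 1950.

[16] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, pp. 75–88, 1970.
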